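# A Short Proof of a Corrected Detection Bound for Hidden Structures in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph $\Gamma$ on $k$ vertices is planted as an induced subgraph of $\mathcal G(n,q)$. The main theorem of Huleihel [1] states that $\Gamma$ is undetectable if each of its subgraphs has a diverging expected number of induced copies. We show that this is false when $k$ grows, even for fixed $q$, and we give a short proof of a corrected statement. Let $\lambda_j$ be the least expected count of a $j$-vertex induced subgraph of $\Gamma$. For $q$ bounded away from $0$ and $1$, detection is impossible if $\sum_j1/\lambda_j\to0$. This condition is necessary and sufficient for the variance of the likelihood ratio to vanish. It differs from $\min_j\lambda_j\to\infty$ by at most a factor $k=O(\log n)$, and in general this factor cannot be reduced.

## 1 Introduction

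Many inference problems on large networks ask whether a known pattern has been hidden in random noise. Before looking for an algorithm, one wants to know whether the data contain enough information for any method to succeed. First moments suggest an answer. If some part of the pattern is unlikely to occur by chance, we can search for that part. If every part is expected to occur many times, one more copy should go unnoticed.

Theorem 1 of [1] asserts the second half of this rule for arbitrary induced patterns. We set out to simplify its proof. The theorem cannot be proved as printed, because it has counterexamples. We therefore give a short proof of a corrected theorem and show that the correction is needed.

### 1.1 Problem Setup

Let $\Gamma$ be a graph on $[k]$ with $k\le n$, and let $0<q<1$. Both may depend on $n$. Under $\mathcal H_0$ we observe $G\sim\mathcal G(n,q)$. Under $\mathcal H_1$ we also draw a uniform injection $\pi:[k]\to[n]$ and overwrite the pairs inside its image, so that $\pi$ becomes an induced embedding of $\Gamma$. Write $\mathbb P_0,\mathbb P_1$ for the two laws and $L=\mathbb P_1/\mathbb P_0$ for the likelihood ratio.

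The *risk* of a test is the sum of its two error probabilities. Tests are *powerful* if their risk tends to $0$. We say that *all tests are powerless* if the least possible risk tends to $1$. That least risk is
$$1-\tfrac12\mathbb E_0|L-1|\ \ge\ 1-\tfrac12\sqrt{\operatorname{Var}_0L},$$
so $\operatorname{Var}_0L\to0$ suffices.

For a graph $H$, put
$$p_H=q^{e(H)}(1-q)^{\binom{v(H)}2-e(H)},\qquad D_H=\frac{(n)_{v(H)}\,p_H}{|\mathrm{Aut}(H)|}.$$
Thus $D_H$ is the expected number of induced copies of $H$ under $\mathcal H_0$. In [1], $q$ is *near constant*, meaning $\min(q,1-q)\ge n^{-o(1)}$, and Theorem 1 there is the implication
$$\lambda^*:=\min_{H\subseteq\Gamma,\ e(H)>0}D_H\to\infty\quad\Longrightarrow\quad\text{all tests are powerless}.\tag{H}$$
It is not specified there whether $H$ must be induced. We let $\lambda^*$ range over all subgraphs with an edge, which gives the weaker claim. Our counterexamples then refute both readings.

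### 1.2 Connection to the Literature and Motivation

**The original argument.** The proof in [1] sorts pairs of unlabelled copies by their intersection, first for strictly balanced graphs and then in general. It ends with a bound $\mathbb E_0L^2\le\exp(k\max_Hg(H))$, where $g(H)\ge kD_H^{-1/v(H)}$. The exponent is small only if $D_H^{1/v(H)}/k^2\to\infty$, and this does not follow from $D_H\to\infty$. When $k$ has order $\log n$, it requires $D_\Gamma$ to be superpolynomial in $n$. We know of no other proof or correction of (H).

**Related work.** Expanding a second moment over overlaps is classical [3], and Massoulié, Stephan and Towsley [2] apply it to planted trees. For growing induced subgraphs it is used by Alon [4], by Chatterjee and Diaconis [5], and by Surya, Warnke and Zhu [6]. Our Lemma 1 is this standard computation, and Theorem 1(a) is essentially inequality (2) of Rotbart [7]. Later work on general planted graphs [8, 9, 10] concerns copies that need not be induced.

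The expansion involves the number of times a subgraph occurs in $\Gamma$ itself. Mossel, Niles-Weed, Sun and Zadik [11] build these multiplicities into their expectation threshold. Dubroff, Kahn and Park [12] study how to remove them, with a view to the second Kahn–Kalai conjecture, of which a proof has since been announced [13]. Those results concern ordinary copies and change the edge density by at least a constant factor. We do not use them.

Our main step compares two vertex sets with their union and intersection. This *uncrossing* is familiar from the theory of small subgraphs [3, Chapter 3] and from the counting of near-minimum cuts [14]. Here it must be combined with control of the automorphism groups, which are unbounded.

### 1.3 Main Contributions

- **Statistical limits.**

  **Question 1.** *Which condition on expected counts makes $\operatorname{Var}_0L$ vanish?*

  Theorem 1 answers this exactly for $q$ bounded away from $0$ and $1$. In that range it proves the variance estimate claimed in [1] in every case where the estimate is true. The proof is elementary and makes no case distinction on $\Gamma$. Its first lemma alone gives, for every $q$, the type of bound on which the argument in [1] ends.

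- **Necessity of the correction.**

  **Question 2.** *Could another method prove (H) unchanged?*

  It could not. Theorem 2 gives graphs that satisfy the hypothesis of (H) but, with high probability, do not occur in $\mathcal G(n,q)$ as induced subgraphs.

### 1.4 Notation and Paper Organization

We write $(n)_j=n(n-1)\cdots(n-j+1)$, and logarithms are natural. For $S\subseteq[k]$, the symbols $p_S$, $D_S$ and $\mathrm{Aut}(S)$ refer to the induced subgraph $\Gamma[S]$. Let $N_S$ be the number of sets $T\subseteq[k]$ with $\Gamma[T]\cong\Gamma[S]$. In particular $D_\emptyset=N_\emptyset=1$. Put
$$\lambda_j=\min_{|S|=j}D_S,\qquad\lambda=\min_{1\le j\le k}\lambda_j,\qquad\Sigma=\sum_{j=1}^k\frac1{\lambda_j},$$
so that $1/\lambda\le\Sigma\le k/\lambda$. Section 2 states the results, Section 3 proves them, and Section 4 lists what remains open.

## 2 Main Results

### 2.1 Statistical Limits

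**Theorem 1 (Detection lower bound).** *Let $\Gamma$ be any graph.*

*(a) For every $q$,*
$$\operatorname{Var}_0L\le\sum_{S\ne\emptyset}\frac{N_S}{D_S}\le\sum_{j=1}^k\binom kj^2\frac1{\lambda_j}.$$

*(b) Fix $\delta>0$ and suppose $\delta\le q\le1-\delta$. There is a constant $C_\delta$, depending only on $\delta$, such that*
$$\operatorname{Var}_0L\le C_\delta\sqrt{\Sigma(1+\Sigma)}.$$
*Hence all tests are powerless if $\Sigma\to0$, and in particular if $\lambda/k\to\infty$. Conversely, $\operatorname{Var}_0L\to0$ implies $\Sigma\to0$.*

The next statement records how much of (H) follows.

**Corollary 1.**

*(a) For any $q$, all tests are powerless if $\lambda/4^k\to\infty$ or if $\min_{j\ge1}\lambda_j^{1/j}/k^2\to\infty$. In particular, (H) holds for bounded $k$ and near constant $q$.*

*(b) Let $q$ be near constant and $\lambda\ge1$. Then all tests for the same $\Gamma$ and $q$ are powerless on $n'=\lceil nk^2\log n\rceil=n^{1+o(1)}$ vertices.*

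*(c) Let $\delta\le q\le1-\delta$ and $e(\Gamma)>0$. Then (H) holds with $\lambda^*/k$ in place of $\lambda^*$. It holds unchanged if $\Gamma$ is a clique or if $q\ge1/2$.*

In general the hypothesis of (H) is insufficient.

**Theorem 2 (Counterexamples).** *In each case below, $\mathcal G(n,q)$ contains an induced copy of $\Gamma$ with probability $o(1)$, so searching for one is a powerful test. The bounds on $D_H$ hold uniformly over all subgraphs $H$ with at least one vertex, induced or not.*

*(a) There are a near constant $q$ and complete bipartite graphs $\Gamma$ with $k=O(\log^2n)$ and $D_H\ge n/3$.*

*(b) Fix a sufficiently small $q>0$ and any function $\Lambda$ with $1\le\Lambda(k)=o(k)$. Along a sequence with $n,k\to\infty$, there are graphs $\Gamma$ with $D_H=\Omega(\Lambda(k))$.*

Part (b) shows that $k$ cannot be replaced by $o(k)$ in the conditions $\lambda/k\to\infty$ and $\lambda^*/k\to\infty$.

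The detection upper bound of [1], with $H$ induced, is unaffected. The recovery lower bound of [1] was derived there from the variance estimate, but it has a direct proof and holds as printed.

**Theorem 3 (Detection upper bound and recovery lower bound).** *Some test has risk at most $\lambda$. No estimator returns the planted copy with probability greater than $1/D_\Gamma$.*

### 2.2 Further Discussion

Two neighbouring statements in [1] also fail for growing $k$. Take $q=1/2$, let $r\to\infty$ be even, and let $\Gamma$ be $K_r$ with one more vertex joined to half of it. Its ratio of edges to vertices is $r^2/(2r+2)>(r-1)/2$, so it is strictly balanced. Choose $n$ least with $D_{K_r}\ge1/r$. Then $n\ge2^{(r-1)/2}$ and $D_{K_r}\sim1/r\to0$, while
$$D_\Gamma=D_{K_r}(n-r)\binom r{r/2}2^{-r}\to\infty.$$
By Theorem 3, detection is possible and exact recovery is not. This contradicts [1, Corollary 1], which asserts undetectability for strictly balanced $\Gamma$ with $D_\Gamma\to\infty$. It also contradicts the half of [1, Theorem 3] which asserts recovery when $\lambda^*\to0$.

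## 3 Proofs

### 3.1 Proof of Theorem 1

**Lemma 1.** *With $Z=\sum_{S\subseteq[k]}N_S/D_S$, we have $(1-k^2/n)Z\le\mathbb E_0L^2\le Z$.*

*Proof.* Let $\mathcal A_\pi$ be the event that $\pi$ is an induced embedding of $\Gamma$ in $G$. Planting along $\pi$ is the same as conditioning on $\mathcal A_\pi$. So $L=\mathbb E_\pi\mathbf 1[\mathcal A_\pi]/p_\Gamma$, and for independent uniform injections $\pi,\sigma$,
$$\mathbb E_0L^2=\mathbb E_{\pi,\sigma}\frac{\mathbb P_0(\mathcal A_\pi\cap\mathcal A_\sigma)}{p_\Gamma^2}.$$
Let $S=\sigma^{-1}(\pi([k]))$. The fraction equals $1/p_S$ if $\pi^{-1}\sigma|_S$ is an induced embedding of $\Gamma[S]$ in $\Gamma$, and is $0$ otherwise.

For a given $S$ there are $N_S|\mathrm{Aut}(S)|$ such embeddings $\varphi$. For each one, $\sigma|_S=\pi\varphi$ with probability $1/(n)_{|S|}$. Given this, $\sigma$ sends no other vertex into $\pi([k])$ with probability between $1-k^2/n$ and $1$. Summing over $S$ and $\varphi$ proves the lemma. ∎

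The empty set contributes $1$ to $Z$, and $N_S\le\binom k{|S|}$. This proves part (a).

From now on let $\delta\le q\le1-\delta$. If $\operatorname{Var}_0L\to0$, then $D_\Gamma\ge\mathbb P_0(L>0)\to1$. Since $D_\Gamma\le n^ke^{-\delta\binom k2}$, this forces $k=O(\log n)$. Lemma 1 then gives $1+\Sigma\le Z\to1$, which is the converse in part (b).

For the upper bound in (b), we show that few sets of a given size come close to minimizing $D_S$. The reason is the following inequality.

**Lemma 2 (Uncrossing).** *For $S,T\subseteq[k]$, put $I=S\cap T$, $U=S\cup T$, $a=|S\setminus T|$ and $b=|T\setminus S|$. Then*
$$e^{\delta ab}D_ID_U\le a!\,b!\,N_I^2\,D_SD_T.$$

*Proof.* We have $(n)_{|I|}(n)_{|U|}\le(n)_{|S|}(n)_{|T|}$. Also $p_Ip_U\le e^{-\delta ab}p_Sp_T$, because each of the $ab$ pairs between $S\setminus T$ and $T\setminus S$ contributes a factor at most $1-\delta$.

Let $A_S\le\mathrm{Aut}(S)$ be the subgroup fixing each vertex of $S\setminus I$. Its index is at most $a!N_I$, since $I$ has at most $N_I$ possible images and the other $a$ vertices can then be placed in at most $a!$ ways. Define $A_T$ likewise, and view both groups as subgroups of $\mathrm{Aut}(I)$. An element of $A_S\cap A_T$, extended by the identity, is an automorphism of $\Gamma[U]$. Hence
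$$|A_S||A_T|=|A_SA_T|\,|A_S\cap A_T|\le|\mathrm{Aut}(I)|\,|\mathrm{Aut}(U)|.$$
Multiplying these estimates proves the lemma. ∎

**Step 1: reduction to counting.** Let $\ell(j)=\min_{0\le i\le k}(\log\lambda_i+|i-j|)$. This function is $1$-Lipschitz, and
$$\sum_{j=0}^ke^{-\ell(j)}\le\sum_{i,j=0}^k\frac{e^{-|i-j|}}{\lambda_i}\le3(1+\Sigma).$$
Define
$$F(S)=\log D_S-\ell(|S|)\ge0,\qquad M(x)=\max_j\#\{S:\ |S|=j,\ F(S)\le x\}.$$
A set minimizing $D_S$ over all subsets has $F(S)=0$, so $1\le M(x)\le2^k$ for $x\ge0$. Let $R\ge0$ be the least number such that
$$M(x)\le e^{R+x/20}\quad\text{for all }x\ge0.$$
Isomorphic induced subgraphs have the same value of $F$, so $N_S\le M(F(S))$.

For $|S|=j$ we have $D_S^2\ge\lambda_je^{\ell(j)+F(S)}$. Grouping the sets according to $i-1\le F(S)<i$ gives
$$\sum_{|S|=j}\frac{N_S}{D_S}\le\frac{\sum_{i\ge1}M(i)^2e^{-(i-1)/2}}{\sqrt{\lambda_je^{\ell(j)}}}\le\frac{4e^{2R}}{\sqrt{\lambda_je^{\ell(j)}}}.$$
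By part (a) and Cauchy–Schwarz, $\operatorname{Var}_0L\le4e^{2R}\sqrt{3\Sigma(1+\Sigma)}$. It remains to bound $R$ in terms of $\delta$.

**Step 2: encoding eight sets by two.** Take logarithms in Lemma 2. Since $\ell$ is $1$-Lipschitz and $2\log N_I\le2R+F(I)/10$, we get
$$\tfrac9{10}\big(F(I)+F(U)\big)+\delta ab\le F(S)+F(T)+2R+2a+\log(a!\,b!).\tag{1}$$
Below, $C_1$, $C_2$ and $K\ge40$ depend only on $\delta$. Let $x\ge x_0:=K(R+1)$, so that $2R\le x/20$. Let $\mathcal F$ be a family of $M(x)$ sets of equal size, each with $F\le x$.

Two members of $\mathcal F$ have $a=b$. So (1) gives $\delta a^2\le3x+2a+2\log a!$, and hence $a\le C_1\sqrt x$, with $C_1$ independent of $K$. For any $S_1,\dots,S_8\in\mathcal F$, the union therefore exceeds the intersection by at most $w=\lceil14C_1\sqrt x\rceil$ elements. Choose $K$ so large that $2w+\log w!\le x/20$ for all $x\ge K$.

Any $S,T$ lying between this intersection and this union have $a+b\le w$. For such sets and any $y\ge x$, inequality (1) gives
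$$F(S),F(T)\le y\quad\Longrightarrow\quad F(S\cap T),F(S\cup T)\le\tfrac{10}9\big(2y+\tfrac y{10}\big)=\tfrac73y.$$
Three rounds of pairing show that $\bigcap S_i$ and $\bigcup S_i$ both have $F\le(7/3)^3x<13x$. Each has at most $w+1$ possible sizes. Once both are known, there are at most $2^{8w}$ choices for $(S_1,\dots,S_8)$. Thus
$$M(x)^8\le(w+1)^22^{8w}M(13x)^2\le e^{C_2\sqrt x}M(13x)^2.\tag{2}$$

**Step 3: solving the recursion.** The number $\beta=\sup_{x\ge x_0}x^{-1/2}\log M(x)$ is finite. By (2), $8\beta\le C_2+2\sqrt{13}\,\beta$, so $\beta\le2C_2$. As $M$ is nondecreasing, $\log M(x)\le\beta(\sqrt x+\sqrt{x_0})$ for all $x\ge0$. Since $\beta\sqrt x-x/20\le5\beta^2$, the minimality of $R$ gives
$$R\le5\beta^2+\beta\sqrt{K(R+1)}.$$
Hence $R$ is bounded in terms of $\delta$, and Theorem 1 follows. ∎

### 3.2 Proof of Corollary 1

(a) The last sum in Theorem 1(a) is at most $4^k/\lambda$. With $\rho=\min_{j\ge1}\lambda_j^{1/j}$, it is also at most $e^{k^2/\rho}-1$. For bounded $k$ and near constant $q$, we have $\lambda\ge n^{1-o(1)}$.

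(b) The inequality $D_\Gamma\ge1$ gives $k\le1+2\log n/\min(q,1-q)=n^{o(1)}$. Replacing $n$ by $n'$ multiplies $\lambda_j$ by at least $(n'/n)^j$. Then $\rho\ge k^2\log n$, and (a) applies.

(c) Let $E_j=\binom nj\theta^{\binom j2}$ with $\theta\in\{q,1-q\}$, and suppose $E_k\ge\delta/k^2$. For $1\le j<k$, log-concavity of the binomial coefficients gives
$$E_j\ge E_k^{j/k}\theta^{-j(k-j)/2}\ge\delta k^{-2}e^{\delta(k-1)/2}.$$
Also $E_j\ge n\delta^{k^2}$. Using the first bound when $k\ge\log\log n$ and the second otherwise, we get $\sum_{j=1}^{k-1}1/E_j\to0$.

For a clique take $\theta=q$, so that $\lambda_j=E_j$ and $E_k\ge\lambda^*$. For other graphs take $\theta=1-q$. A spanning subgraph with one edge shows that $E_k\binom k2q/(1-q)\ge\lambda^*\ge1$, so again $E_k\ge\delta/k^2$. We always have $\lambda_k\ge\lambda^*$ and $\lambda_j\ge\min(E_j,\lambda^*)$, and we have $\lambda_j\ge E_j$ when $q\ge1/2$. In each stated case $\Sigma\to0$. ∎

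### 3.3 Proof of Theorem 2

**Part (a).** This uses the familiar fact that copies of a complete bipartite graph come in large clusters. Take integers $r\to\infty$ with $r\le\log\log n$, and put
$$m=\lceil20r\log n\rceil,\qquad\nu=2m/3,\qquad q=(\nu/n)^{1/r},\qquad\Gamma=K_{r,m}.$$
Then $q=n^{-o(1)}$ and $qk^2\to0$. The number of common neighbours of $r$ given vertices is binomial with mean at most $\nu$. By Chernoff's bound, $\Gamma$ occurs with probability at most $n^re^{-\nu/12}\le n^{-r/9}\to0$.

Adding an edge to $H$ divides $|\mathrm{Aut}(H)|$ by at most $k^2$, so it multiplies $D_H$ by at most $k^2q/(1-q)\le1$. We may therefore assume that $H$ is induced, say $H=K_{s,t}$ with $0\le s\le r$ and $0\le t\le m$. Then
$$D_H\ge\frac{1-o(1)}2\cdot\frac{n^s}{s!}\cdot\frac{(nq^s)^t}{t!}.$$
The last factor is at least $1$, since $t!\le((t+1)/2)^t\le\nu^t$. If $s\ge1$, the middle factor is at least $n$. If $s=0$, the last factor is at least $n$. So $D_H\ge n/3$. ∎

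Here $\lambda\ge e^{\Omega(k/r)}$, and $r$ may diverge arbitrarily slowly. So no subexponential function of $k$ can replace $4^k$ in Corollary 1(a).

**Part (b).** We start from a graph with about $\Lambda$ expected embeddings and add $m$ vertices, each with about one expected choice. The extensions resemble a critical branching process, and we show that they reach the last vertex with probability $O(1/m)$.

*Construction.* Let $m\to\infty$, $r=10m$, $k=11m$ and $\eta=(1-q)/q$. On $B=[r]$, take the complete graph and delete the path $1,2,\dots,r$ and the pair $\{1,3\}$. Then $p_B=q^{\binom r2}\eta^r$. Put $n=\lceil(\Lambda/p_B)^{1/r}\rceil$, so that
$$n=\Theta(q^{-5m}),\qquad\Lambda\le n^rp_B\le2\Lambda.$$
Add a clique $u_1,\dots,u_m$, and join $u_i$ to the interval $J_i=\{i+1,\dots,i+d_i\}$ of $B$. To specify the integers $d_i$, write
$$\mu_i=nq^{d_i+i-1}(1-q)^{r-d_i}.$$
Raising $d_i$ by one divides $\mu_i$ by $\eta$. We can therefore choose $d_1,d_2,\dots$ in turn so that
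$$1\le\mu_1\cdots\mu_i<\eta\qquad(1\le i\le m).\tag{3}$$
Then $1/\eta<\mu_i<\eta$. Solving for $d_i$ gives $d_i=5m-i-\gamma(5m+i)+O(1)$, where $\gamma=-\log(1-q)/\log\eta$. For small $q$ we have $0<\gamma\le1/7$. So $3m\le d_i\le5m$ for large $m$, and the intervals fit in $B$.

*Every subgraph has a large expected count.* If $v=v(H)\le8m$, then $D_H\ge\binom nvq^{\binom v2}\ge(nq^{4m}/k)^v\ge\Lambda$.

Otherwise $H$ contains more than $7m$ vertices of $B$. Restoring a missing vertex of $B$, with its edges, adds at least $6m$ edges. It divides $|\mathrm{Aut}(H)|$ by at most $2^k$, as the stabilizer of its neighbourhood survives. So it multiplies $D_H$ by at most $n2^kq^{6m}$, which is below $1$ for $q<2^{-11}$ and large $m$.

We may thus assume that $H$ has vertex set $S=B\cup\{u_{i_1},\dots,u_{i_s}\}$, with $i_1<\dots<i_s$. Then
$$n^{|S|}p_S=n^rp_B\prod_{l=1}^s\mu_{i_l}q^{\,l-i_l}\ge\Lambda.$$
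Indeed, the factors with $i_l=l$ form an initial product covered by (3), and every other factor is at least $1/(\eta q)\ge1$. If $H$ omits $z$ edges of $\Gamma[S]$, it follows that
$$D_H\ge(1-o(1))\,\Lambda\eta^z/|\mathrm{Aut}(H)|.$$
We bound $|\mathrm{Aut}(H)|$ by a product of three factors.

1. *Images of $B$.* In $H$, a vertex of $B$ has at most $m+z+3$ non-neighbours, and each $u_i$ has at least $5m$. So $B$ is invariant if $z\le m$. In every case $B$ has at most $2^{11z}$ images.

2. *Automorphisms of $H[B]$.* The complement of $H[B]$ is the path with at most $z+1$ extra edges. Let $y_v$ count the extra edges at $v$. Vertex $3$ has degree at least three in this complement, so it has at most $2z+2$ possible images. Vertices $2$ and $4$ then have at most $z+3$ each. Moving outward along the path, the vertex after $v$ has at most $1+y_v\le2^{y_v}$ possible images. The total is at most $(2z+2)(z+3)^24^{z+1}$.

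3. *Automorphisms fixing $B$ pointwise.* These permute the $u_i$ within classes having equal neighbourhoods in $B$. The intervals $J_i$ have distinct left endpoints and all contain $m+1$. So a class of size $t$ accounts for at least $\binom t2$ omitted edges. As $t!\le2^{\binom t2}$, there are at most $2^z$ such automorphisms.

Thus $|\mathrm{Aut}(H)|\le C^{z+1}$ for an absolute constant $C$. Taking $q$ so small that $\eta\ge C$ gives $D_H\ge\Lambda/(2C)$.

*The graph does not occur.* The expected number of induced embeddings of $\Gamma[B]$ is at most $2\Lambda=o(m)$. It suffices to show that a given one extends to $\Gamma$ with conditional probability $O(1/m)$. We adapt the usual proof of Kolmogorov's survival estimate for critical branching processes.

Let $W_i$ be the set of outside vertices whose neighbourhood in the embedded $B$ is $J_i$, and let $n_i=|W_i|$. These sets are disjoint, and an extension is a clique with one vertex in each. Put $Y_i=\prod_{l\le i}n_lq^{l-1}$, with $Y_0=1$. Counting tuples of distinct vertices gives $\mathbb EY_i\le\mu_1\cdots\mu_i<\eta$. For $i>m/2$, the binomial variable $n_i$ has exponentially large mean. So all these $n_i$ are at least $2$, except with probability $o(1/m)$.

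Condition on sets $W_i$ with this property. We may assume that none is empty. For given $w_1\in W_1,\dots,w_i\in W_i$, let $s_i$ be the probability that there are vertices in $W_{i+1},\dots,W_m$, one in each, adjacent to each other and to $w_1,\dots,w_i$. By symmetry $s_i$ does not depend on the given vertices. We have $s_m=1$, and we must bound $s_0$.

The event defining $s_{i-1}$ is a union of $n_i$ increasing events, each of probability $q^{i-1}s_i$. Harris's inequality [15] states that decreasing events $\mathcal B_l$ of independent bits satisfy $\mathbb P(\bigcap\mathcal B_l)\ge\prod\mathbb P(\mathcal B_l)$. Hence
$$s_{i-1}\le1-(1-q^{i-1}s_i)^{n_i}.$$
We also have
$$1-(1-p)^N\le\frac{Np}{1+(N-1)p/2}.$$
To see this, condition $N$ independent trials of success probability $p$ on having a success. The first success comes on average no later than trial $(N+1)/2$. So the conditional mean number of successes is at least $1+(N-1)p/2$.

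Combining the two inequalities and dividing by $Y_{i-1}$ gives
$$\frac1{Y_{i-1}s_{i-1}}\ge\frac1{Y_is_i}+\frac{n_i-1}{2n_iY_{i-1}}.$$
Summing over $i$ yields $1/s_0\ge\frac14\sum_{i>m/2}1/Y_{i-1}$. By Cauchy–Schwarz, $s_0\le16m^{-2}\sum_{i=1}^mY_{i-1}$. Taking expectations, the extension probability is at most $16\eta/m+o(1/m)$. ∎

### 3.4 Proof of Theorem 3

As in [1], choose $S$ with $D_S=\lambda$ and decide $\mathcal H_1$ when $G$ has an induced copy of $\Gamma[S]$. This test never errs under $\mathcal H_1$. Under $\mathcal H_0$ it errs with probability at most $\lambda$, by Markov's inequality.

For recovery we use the standard change of measure known as the planting trick (see [9]). There are $D_\Gamma/p_\Gamma$ equally likely planted copies $Q$. Given $Q$, the law of $G$ is $\mathbb P_0$ conditioned on an event of probability $p_\Gamma$. An estimator $\hat\Gamma$ is therefore correct with probability at most
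$$\frac{p_\Gamma}{D_\Gamma}\sum_Q\frac{\mathbb P_0(\hat\Gamma=Q)}{p_\Gamma}\le\frac1{D_\Gamma}.\qquad∎$$

## 4 Conclusion and Outlook

For $q$ bounded away from $0$ and $1$, the first-moment rule of [1] becomes correct once the contributions of different subgraph sizes are added. Detection is possible if $\lambda\to0$ and impossible if $\sum_j1/\lambda_j\to0$. For near constant $q$, the rule holds after enlarging $n$ by a factor $n^{o(1)}$.

Two questions remain. We characterized the vanishing of $\operatorname{Var}_0L$, but have not shown that $\Sigma\to0$ is necessary for all tests to be powerless. Also, (H) holds for fixed $q\ge1/2$ and fails for small fixed $q$, and we do not know what happens in between. The polynomial-time and low-degree results of [1] are not examined here.
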